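\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Psign}{\Phi_{\mathrm{sign}}}
\newcommand{\Ppre}{\Phi_{\mathrm{pre}}}
\newcommand{\Pgrp}{\Phi_{\mathrm{grp}}}
\DeclareMathOperator{\sign}{sign}

\title{Sign-Based Methods with Learned Momentum:\\ Sharp High-Dimensional Rates under Unknown Separable Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

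\begin{document}
\maketitle

\begin{abstract}
Suppose that coordinate $i$ of a non-convex objective has smoothness constant $L_i$ and gradient variance at most $\sigma_i^2$. To leading order, signSGD with momentum reaches an expected $l_1$ gradient norm of $\epsilon$ with $\cO(\Delta\|\bL\|_1\|\bs\|_1^2\epsilon^{-4})$ samples, where $\Delta$ is the initial gap. We ask how well an algorithm can do without knowing which coordinate has which constants. We give a sign-based method that learns the momentum parameter of each coordinate and replaces $\|\bL\|_1\|\bs\|_1^2$ by
\[
\Phi=\Big(\sum\nolimits_iL_i\Big)^{1/2}\Big(\sum\nolimits_iL_i^{1/5}\sigma_i^{4/5}\Big)^{5/2}.
\]
This quantity is never larger, and in dimension $d$ it can be smaller by a factor of order $d^2$. We then prove a lower bound for all randomized algorithms that matches up to a universal constant. It holds when $\epsilon$ is small, each coordinate is split into $\mathrm{poly}(1/\epsilon)$ copies, and the noise is nondecreasing and at most linear in the smoothness, as for $\sigma_i\propto L_i^{\alpha}$ with $0\le\alpha\le1$. In this regime, every algorithm can therefore be polynomially slower than SGD with the best diagonal preconditioner. When the noise levels are known within a factor of two, we determine the high-dimensional complexity at small $\epsilon$ for every $(\bL,\bs)$, up to logarithmic factors.
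\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}
\min_{\x\in\R^d}f(\x),
\end{align}
where $f$ is smooth, possibly non-convex, and accessible only through unbiased stochastic gradients $\nabla f(\x;\xi)$. In Euclidean geometry, SGD finds an $\epsilon$-stationary point with $\cO(\epsilon^{-4})$ samples \citep{ghadimi}, and no algorithm does better in high dimension \citep{arjevani}. Coordinate-wise methods are designed for objectives whose coordinates differ widely. A basic example is Signum \citep{bernstein}:
\begin{align}
\bv_t=(1-\beta)\bv_{t-1}+\beta\nabla f(\x_t;\xi_t),\qquad \x_{t+1}=\x_t-\eta\sign(\bv_t).
\end{align}
The standard model for such methods gives coordinate $i$ a smoothness constant $L_i$ and a noise level $\sigma_i$, and measures the gradient in the $l_1$-norm. We call $(\bL,\bs)$ the \emph{profile} of the problem.

\citet{source} prove that Signum converges at the rate $\cO(T^{-1/4})$ in this model with one sample per step. After tuning, the leading term of their sample complexity is $\Delta\Psign\epsilon^{-4}$, where $\Delta$ is the initial gap. SGD with a diagonal preconditioner built from the individual constants achieves $\Delta\Ppre\epsilon^{-4}$ instead. Here
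\[
\Psign=\|\bL\|_1\|\bs\|_1^2,\qquad \Ppre=\Big(\sum\nolimits_iL_i^{1/3}\sigma_i^{2/3}\Big)^3 .
\]
The second quantity can be far smaller. However, the individual $L_i$ are rarely known, and adaptive methods are used precisely so that they need not be. Can an algorithm learn enough from stochastic gradients to reach $\Ppre$, or is Signum already the best possible?

We show that neither is the case. The relevant quantity is
\begin{align}\label{eq:Phi}
\Phi=\Phi(\bL,\bs)=\|\bL\|_1^{1/2}\Big(\sum\nolimits_iL_i^{1/5}\sigma_i^{4/5}\Big)^{5/2},
\end{align}
which satisfies $\Ppre\le\Phi\le\Psign$ by H\"older's inequality. Table~\ref{tab} shows that both gaps can be polynomial. Our contributions are as follows.
\begin{itemize}
\item We propose a sign-based method with one scalar step size that learns the momentum parameter of each coordinate. For every profile and dimension, the leading term of its complexity is $\cO(\Delta\Phi\epsilon^{-4})$, with no logarithmic factor (Theorem~\ref{thm:up}).
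\item We prove that $\Omega(\Delta\Phi\epsilon^{-4})$ samples are necessary for every randomized algorithm that knows the profile only up to a permutation (Theorem~\ref{thm:low}). This holds separately for each \emph{regular} profile, at small $\epsilon$ and in dimension polynomial in $1/\epsilon$. Regular profiles include every $\bL$ combined with uniform noise or with $\sigma_i^2\propto L_i$.
\item If the noise level of each coordinate is known within a factor of two, we remove the regularity condition. In the same regime, a grouped form of $\Phi$ gives the complexity for every profile, up to logarithmic factors (Theorems~\ref{thm:gup} and~\ref{thm:glow}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Order of the coefficient of $\Delta\epsilon^{-4}$ for two profiles with $\sigma_i=1$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Method & Uses each $L_i$ & Coefficient & $\bL=(d^3,1,\dots,1)$ & $L_i=i^{-6}$\\
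\midrule
Signum \citep{source} & no & $\Psign$ & $d^5$ & $d^2$\\
Algorithm~\ref{alg} & no & $\Phi$ & $d^4$ & $1$\\
Preconditioned SGD & yes & $\Ppre$ & $d^3$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We first discuss the known coordinate-wise guarantees, and then the work that our techniques draw on.

\subsection{Sign-Based and Adaptive Methods}
\citet{bernstein} analyze signSGD with large batches under separable assumptions. \citet{sun} use momentum to avoid large batches under $l_2$-smoothness. \citet{source} improve their dimension dependence and also cover separable smoothness. The same product $\Psign$ appears in the AdaGrad bound of \citet{adagrad}, and \citet{xie} analyze Adam under similar assumptions. \citet{adagrad} also prove a lower bound for AdaGrad involving $\Ppre$, and point out the gap between the two quantities.

\citet{balles} observe that the analysis of sign descent needs only $l_\infty$-smoothness, which retains nothing of $\bL$ except its sum. Under that condition, \citet{tao1} prove that $\Psign$ is tight for mini-batch signSGD, and \citet{tao2} extend this to Signum with fixed parameters. These lower bounds hold in fixed dimension, but they concern specific algorithms and do not fix the vector $\bL$. To our knowledge, $\Psign$ was the best leading coefficient available without the individual $L_i$.

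\subsection{Learning Preconditioners and Time Scales}
\citet{kunstner} compete with the best diagonal preconditioner on deterministic strongly convex problems, with an overhead that grows with the dimension. \citet{hu} select a preconditioner by online learning for non-convex problems, and their bound contains the regret of the learner. Several momentum buffers are combined with preset weights by \citet{lucas} and \citet{ademamix}.

Our upper bound uses standard online learning tools. The cube-root trade-off between noise and variation is known from non-stationary optimization and forecasting \citep{besbes,baby}. Aggregating a geometric grid of experts follows \citet{ader}, and our weights are scale-free exponential weights in the style of \citet{adahedge} and \citet{orabona}.

Our lower bound builds on the chain functions and soft projection of \citet{carmon}, and on the rarely revealing oracle of \citet{arjevani}. Hiding a subset of coordinates behind nearly symmetric queries is the idea of the symmetry gap in submodular optimization \citep{vondrak}.

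\section{SignSGD with Learned Momentum}
This section states the model, presents the method and its guarantee, and then gives the matching lower bound. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, $\|\cdot\|$ is the $l_2$-norm, and $\sign(0)=0$.

\subsection{Assumptions}
We use the separable assumptions of \citet{bernstein} and \citet{source}, with all $L_i,\sigma_i>0$.
\begin{ass}\label{a1} (Bounded gap) $f(\x_1)-\inf f\le\Delta$.\end{ass}
\begin{ass}\label{a2} (Separable smoothness) For all $\x,\y$,
\[|f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle|\le\frac12\sum\nolimits_iL_i(y_i-x_i)^2.\]
\end{ass}
\begin{ass}\label{a3} (Separable bounded noise) Each oracle call uses a fresh sample $\xi$. For all $\x$ and $i$,
\[\E_\xi\nabla f(\x;\xi)=\nabla f(\x),\qquad \E_\xi\big(\nabla_if(\x;\xi)-\nabla_if(\x)\big)^2\le\sigma_i^2.\]
\end{ass}

\subsection{The Convergence Guarantees}
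Algorithm~\ref{alg} keeps $\cO(\log T)$ momentum buffers, with parameters $1,\frac12,\frac14,\dots$. In each coordinate, the signs of the buffers take a weighted vote. A buffer gains weight when its sign agrees with the next stochastic gradient. The vote is then rounded by the unbiased sign $\operatorname{S}_1$ used by \citet{sun} and \citet{source}: for $s\in[-1,1]$, $\operatorname{S}_1(s)\in\{-1,1\}$ is drawn independently with mean $s$.

\begin{algorithm}[t]
\caption{Signum with learned momentum (all operations are coordinate-wise, and $0/0=0$)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} horizon $T$, step size $\eta$, starting point $\x_1$
\STATE Set $J=\lfloor\log_2T\rfloor$ and $\alpha_j\propto2^{-\min\{j,J-j\}}$ for $j=0,\dots,J$, with $\sum_j\alpha_j=1$
\STATE Set $\bv_0^j=\mathbf r_0^j=\mathbf A_0=\mathbf 0$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Set $\mathbf p_t^j\propto\alpha_j\exp(\mathbf r^j_{t-1}/\mathbf A_{t-1})$, normalized over $j$, and $\s_t=\sum_j\mathbf p^j_t\sign(\bv^j_{t-1})$
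\STATE Move to $\x_{t+1}=\x_t-\eta\operatorname{S}_1(\s_t)$
\STATE Query $\g_t=\nabla f(\x_t;\xi_t)$ and set $\mathbf A_t=(\mathbf A_{t-1}^2+\g_t^2)^{1/2}$
\STATE For each $j$, set $\mathbf r^j_t=\mathbf r^j_{t-1}+\g_t\sign(\bv^j_{t-1})$ and $\bv^j_t=(1-2^{-j})\bv^j_{t-1}+2^{-j}\g_t$
\ENDFOR
\STATE Return $\x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Under Assumptions~\ref{a1}--\ref{a3}, for every $T\ge1$ and $\eta>0$, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla f(\x_\tau)\|_1\le C\Big(\frac{\Delta}{\eta T}+(\eta\Phi)^{1/3}+\eta\|\bL\|_1+\frac{\|\bs\|_1}{\sqrt T}\Big).
\]
With $\eta=\min\{(\Delta/T)^{3/4}\Phi^{-1/4},(\Delta/(T\|\bL\|_1))^{1/2}\}$, this is at most $\epsilon$ for
\[
T=\cO\Big(1+\frac{\Delta\Phi}{\epsilon^4}+\frac{\Delta\|\bL\|_1+\|\bs\|_1^2}{\epsilon^2}\Big).
\]
\end{theorem}
\noindent\textbf{Remark:} The profile enters the algorithm only through the scalar $\eta$. We have $\Phi<\Psign$ unless $\bL$ and $\bs$ are proportional.

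\medskip\noindent\textbf{Source of Theoretical Improvement:} Let $\delta_i$ be the average change of $\nabla_if$ in one step. Momentum with parameter $\beta$ tracks this coordinate with error about $\delta_i/\beta+\sigma_i\sqrt\beta$. \citet{source} use one $\beta$ together with the bound $\sum_i\delta_i=\cO(\eta\|\bL\|_1)$. Separable smoothness gives the stronger constraint $\sum_i\delta_i^2/L_i\le\eta^2\|\bL\|_1$, which a common $\beta$ does not exploit. Learning $\beta$ in each coordinate reduces the main error term to $\sum_i(\sigma_i^2\delta_i)^{1/3}$. The maximum of this sum under the stronger constraint is exactly $(\eta\Phi)^{1/3}$.

\subsection{Sharpness of the Obtained Rates}\label{sec:sharp}
Like the bound of \citet{arjevani}, our lower bound needs the dimension to grow as $\epsilon$ decreases. We let it grow while keeping the shape of the profile.

\begin{definition}
The \emph{$N$-fold split} of $(\bL,\bs)$ is the list containing $N$ copies of $(L_i/N,\sigma_i/N)$ for each $i$. Let $\mathcal F_N$ be the class of objectives and oracles on $\R^{dN}$ that satisfy Assumptions~\ref{a1}--\ref{a3}, with $\x_1=\mathbf 0$, for some ordering of this list. Let $T_N(\epsilon)$ be the infimum of the worst-case expected number of oracle calls, over randomized algorithms whose output satisfies $\E\|\nabla f(\hat\x)\|_1\le\epsilon$ on all of $\mathcal F_N$.
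\end{definition}
Splitting preserves $\|\bL\|_1$, $\|\bs\|_1$, $\Ppre$ and $\Phi$. The algorithm may know the whole list, query any points, and use unlimited memory and computation.

\begin{definition}
A profile is \emph{regular} if $L_i\ge L_j$ implies $1\le\sigma_i/\sigma_j\le L_i/L_j$.
\end{definition}

\begin{theorem}\label{thm:low}
Let $(\bL,\bs)$ be regular and $\Delta>0$. There are $\epsilon_0,N_0>0$, depending only on $(\bL,\bs,\Delta)$, such that for all $\epsilon\le\epsilon_0$ and $N\ge N_0\epsilon^{-40}$,
\[
c\,\frac{\Delta\Phi}{\epsilon^4}\le T_N(\epsilon)\le C\,\frac{\Delta\Phi}{\epsilon^4}.
\]
\end{theorem}

\noindent\textbf{Remark:} Knowing the ordering changes the answer. Run SGD with step sizes $\eta_i=\gamma(L_i\sigma_i^2)^{-1/3}$, where $\gamma^2=\Delta/(T\Ppre^{1/3})$. For $T$ above a threshold independent of $N$, we have $\eta_i\le1/L_i$. The usual descent argument then gives
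\[
\E\sum\nolimits_i\eta_i(\nabla_if(\x_\tau))^2\le2\Delta/T+\sum\nolimits_i\eta_i^2L_i\sigma_i^2=3\Delta/T .
\]
By Cauchy--Schwarz, $\E\|\nabla f(\x_\tau)\|_1\le\sqrt3(\Delta\Ppre/T)^{1/4}$. Theorem~\ref{thm:low} therefore shows that any attempt to learn this preconditioner loses a factor of order $\Phi/\Ppre$. For the first profile in Table~\ref{tab}, that factor is of order $d$.

\medskip\noindent\textbf{Remark:} Profiles with $\bL\propto\bs$ are regular and have $\Phi=\Psign$. For them, the bound of \citet{source} is optimal among all algorithms in this regime. Our oracle has bounded variance but gives rare large responses. The theorem makes no claim for light-tailed noise, for oracles that return function values, or for fixed dimension.

\medskip\noindent\textbf{Core of the analysis.} Suppose a few sharp coordinates are hidden among many flat ones. Assumption~\ref{a2} allows mixed second derivatives as large as the geometric mean of the two smoothness scales. So the flat coordinates can carry the gradient while the sharp ones make it change. We realize this with a saturated version of
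\[
G(a,b)=F(b)+\kappa\big[F(b+(a-b)/\kappa)-F(b)\big].
\]
Here $F$ is a hard chain function, $a$ is a signed average of all coordinates, and $b$ is the same average weighted by smoothness. The function $G$ has curvature $\cO(1/\kappa)$ in $a$ and $\cO(\kappa)$ in $b$. On the diagonal $a=b$, its value and gradient are those of $F(a)$. An algorithm that does not know the ordering stays close to the diagonal. The small discrepancy there is reported so rarely that the algorithm is unlikely ever to see it. To keep the gap of $G$ under control, we also need a chain whose gradient is uniformly smaller than that of the usual one.

\section{Sign-Based Methods with Known Noise Levels}
We now give the algorithm rough knowledge of the noise levels and treat arbitrary profiles.

\subsection{Problem Formulation and Assumptions}
Let $\bar\sigma_i$ be $\sigma_i$ rounded up to a power of two. Partition the coordinates into groups $I_1,\dots,I_P$ on which $\bar\sigma_i$ is constant, so that $P\le2+\log_2(\max_i\sigma_i/\min_i\sigma_i)$. Define
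\[
\Pgrp=\Big(\sum\nolimits_{k=1}^P\Phi(\bL_{I_k},\bs_{I_k})^{1/3}\Big)^3 .
\]
H\"older's inequality gives $\Ppre\le\Pgrp\le\Phi$. Define $T'_N(\epsilon)$ like $T_N(\epsilon)$, except that the algorithm is told the rounded noise level $\bar\sigma_i/N$ at each of the $dN$ positions. The ordering within each group remains unknown.

\subsection{The Proposed Method}
Moving a quiet group can disturb the gradient estimates of a noisy one. Algorithm~\ref{alg2} therefore moves one group at a time. Each coordinate follows the shortest moving average whose sign is statistically significant.

\begin{algorithm}[t]
\caption{Grouped sign descent with adaptive windows}\label{alg2}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T\ge2$, step size $\eta$, starting point $\x_1$, groups and levels $\bar\sigma_i$; set $\ell=1+\lfloor\log_2T\rfloor$
\FOR{epoch $e=1$ {\bfseries to} $T$}
\STATE Draw a uniform group $I$ and a length $B\in\{1,\dots,T\}$ with $\Pr(B\ge t)=1/t$; set $\y_1=\x_e$
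\FOR{$t=1$ {\bfseries to} $B$}
\STATE Query $\g_t$ at $\y_t$; for each power of two $k\le t$, let $\bar\g^k$ be the mean of $\g_{t-k+1},\dots,\g_t$
\STATE For $i\in I$, set $s_{t,i}=\sign(\bar g^k_i)$ for the smallest such $k$ with $|\bar g^k_i|>4\ell\bar\sigma_i/\sqrt k$
\STATE Set $s_{t,i}=0$ if no $k$ qualifies or if $i\notin I$, and move to $\y_{t+1}=\y_t-\eta\s_t$
\ENDFOR
\STATE Set $\x_{e+1}=\y_{B+1}$
\ENDFOR
\STATE Return $\x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gup}
Under Assumptions~\ref{a1}--\ref{a3}, for any partition into $P$ groups and any levels $\bar\sigma_i\in[\sigma_i,2\sigma_i]$, Algorithm~\ref{alg2} makes at most $\ell T$ calls in expectation and satisfies
\[
\E\|\nabla f(\x_\tau)\|_1\le\frac{CP\Delta}{\eta T}+C\ell^2\Big((\eta\Pgrp)^{1/3}+\eta\|\bL\|_1+\frac{\|\bs\|_1}{\sqrt T}\Big).
\]
\end{theorem}

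\begin{theorem}\label{thm:glow}
For every profile and $\Delta>0$, there are $\epsilon_0,N_0>0$ such that for all $\epsilon\le\epsilon_0$ and $N\ge N_0\epsilon^{-40}$,
\[
c\,\frac{\Delta\Pgrp}{\epsilon^4}\le T'_N(\epsilon)\le CP\log^7(1/\epsilon)\,\frac{\Delta\Pgrp}{\epsilon^4}.
\]
\end{theorem}
\noindent\textbf{Remark:} Noise information thus helps by separating coordinates with different noise levels. Within one level, the cost of unknown smoothness is still given by $\Phi$.

\section{Conclusion}
Learning the momentum of each coordinate improves the leading coefficient of the Signum guarantee from $\Psign$ to $\Phi$. For regular profiles, at small $\epsilon$ and in high dimension, this is the best any algorithm can do without knowing the ordering of the coordinates. In particular, learning coordinate-wise step sizes cannot improve on it there. With known noise levels, a grouped form of $\Phi$ describes every profile up to logarithmic factors. Irregular profiles with unknown noise levels remain open, as do light-tailed noise and fixed dimension. Our results are theoretical, and we have not evaluated the methods experimentally.

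\appendix

\section{Proof of Theorem~\ref{thm:up}}
We begin with three lemmas. The first and third are standard.

\begin{lemma}\label{lem:lip}
Assumption~\ref{a2} implies $\sum_i(\nabla_if(\y)-\nabla_if(\x))^2/L_i\le\sum_iL_i(y_i-x_i)^2$.
\end{lemma}
\begin{proof}
Rescale the coordinates so that $L_i=1$. Then $\varphi=f+\frac12\|\cdot\|^2$ is convex and $2$-smooth. By \citet[Theorem 2.1.5]{nesterov}, $\|\nabla\varphi(\y)-\nabla\varphi(\x)\|^2\le2\langle\nabla\varphi(\y)-\nabla\varphi(\x),\y-\x\rangle$. Expanding both sides gives the claim.
\end{proof}

\begin{lemma}\label{lem:holder}
Let $T\ge2$, $\delta_i\ge0$ and $\sum_i\delta_i^2/L_i\le\eta^2\|\bL\|_1$. With $w$ ranging over the powers of two in $[1,T/2]$,
\[
\sum_i\min_w\Big(w\delta_i+\frac{\sigma_i}{\sqrt w}\Big)\le C\Big((\eta\Phi)^{1/3}+\eta\|\bL\|_1+\frac{\|\bs\|_1}{\sqrt T}\Big).
\]
\end{lemma}
\begin{proof}
Take the largest admissible $w\le(\sigma_i/\delta_i)^{2/3}$, or $w=1$ if there is none. The $i$-th term is then at most $C((\sigma_i^2\delta_i)^{1/3}+\delta_i+\sigma_i/\sqrt T)$. Cauchy--Schwarz gives $\sum_i\delta_i\le\eta\|\bL\|_1$. H\"older's inequality with exponents $6$ and $6/5$ gives
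\[
\sum_i(\sigma_i^2\delta_i)^{1/3}=\sum_i\Big(\frac{\delta_i^2}{L_i}\Big)^{1/6}(L_i\sigma_i^4)^{1/6}\le(\eta^2\|\bL\|_1)^{1/6}\Big(\sum_i(L_i\sigma_i^4)^{1/5}\Big)^{5/6}=(\eta\Phi)^{1/3}.\qedhere
\]
\end{proof}

Now fix a coordinate of Algorithm~\ref{alg} and drop its index.

\begin{lemma}\label{lem:hedge}
For every $j$, we have $r_T^j-\sum_tg_ts_t\le c_jA_T$, where $c_j=8+\min\{j,J-j\}$.
\end{lemma}
\begin{proof}
Let $W(r,A)=A\ln\sum_j\alpha_je^{r^j/A}$, with $W(0,0)=0$, and let $W_t=W(r_t,A_t)$. By the power mean inequality, $W$ is nonincreasing in $A$. Steps with $g_t=0$ change nothing. If $0<|g_t|\le A_{t-1}$, Hoeffding's lemma gives
\[
W_t-W_{t-1}\le W(r_t,A_{t-1})-W_{t-1}\le g_ts_t+\frac{g_t^2}{2A_{t-1}}\le g_ts_t+\frac{g_t^2}{A_t}.
\]
If $|g_t|>A_{t-1}$, then $W_t-W_{t-1}\le|g_t|\le g_ts_t+3g_t^2/A_t$. Since $\sum_tg_t^2/A_t\le2A_T$, we obtain $W_T\le\sum_tg_ts_t+6A_T$. Finally, $W_T\ge r_T^j+A_T\ln\alpha_j$ and $\alpha_j\ge2^{-\min\{j,J-j\}}/4$.
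\end{proof}

Applying Assumption~\ref{a2} to one exact sign step gives $\|\nabla f(\x_1)\|_1\le\Delta/\eta+\eta\|\bL\|_1/2$. By Lemma~\ref{lem:lip}, each iteration changes the gradient by at most $\eta\|\bL\|_1$ in the $l_1$-norm. This proves the theorem for $T<2^{12}$. From now on $T\ge2^{12}$, so that $c_j\le\sqrt T/4$.

For the fixed coordinate, write
\[
\mu_t=\nabla_if(\x_t),\qquad X=\sum_{t\le T}|\mu_t|,\qquad V=\sum_{t<T}|\mu_{t+1}-\mu_t| .
\]
Note that $\max_t|\mu_t|\le X/T+V$. Fix $j$, and put $w=2^j$ and $\beta=1/w$.

\paragraph{One buffer.} For $t\ge2$, $v^j_{t-1}$ is a positive multiple of $\hat v_t=\sum_{k<t}\lambda_kg_k$, where the weights $\lambda_k=\beta(1-\beta)^{t-1-k}/(1-(1-\beta)^{t-1})$ sum to one. They satisfy
\[
\max_k\lambda_k\le\beta+\frac1{t-1},\qquad\sum_{k'\le k}\lambda_{k'}\le(1-\beta)^{t-1-k},
\]
where the first bound uses $(1-\beta)^{t-1}\le1/(1+(t-1)\beta)$. The errors $g_k-\mu_k$ are martingale differences. Hence
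\[
\E|\hat v_t-\mu_t|\le\sigma\sqrt{\beta+\tfrac1{t-1}}+\sum_{k<t}(1-\beta)^{t-1-k}\,\E|\mu_{k+1}-\mu_k|.
\]
As in \citet{source}, we use $\mu\sign(v)\ge|\mu|-2|\mu-v|$. The step $t=1$ loses $|\mu_1|\le X/T+V$. Summing over $t$ and using $w\le T$ gives
\begin{align}\label{eq:buffer}
\E r_T^j=\E\sum_t\mu_t\sign(v^j_{t-1})\ge\Big(1-\frac1T\Big)\E X-C\Big(w\,\E V+\frac{\sigma T}{\sqrt w}\Big).
\end{align}

\paragraph{The cost of the vote.} Since $\sum_t\mu_t^2\le X(X/T+V)$, we have $\E A_T\le\sigma\sqrt T+\E[X/\sqrt T+\sqrt{XV}]$. Also $c_j^2\le64\cdot2^{\min\{j,J-j\}}\le64\min\{w,T/w\}$, and $c_j\sqrt{XV}\le X/4+c_j^2V$. Therefore
\[
c_j\E A_T\le\tfrac12\E X+64w\,\E V+8\sigma T/\sqrt w .
\]
Together with (\ref{eq:buffer}) and Lemma~\ref{lem:hedge}, this gives, with $\delta=\E V/T$,
\[
\frac1T\E\sum_t\mu_ts_t=\frac1T\E\sum_tg_ts_t\ge\frac{\E X}{4T}-C\min_w\Big(w\delta+\frac\sigma{\sqrt w}\Big).
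\]

\paragraph{Summing over coordinates.} Lemma~\ref{lem:lip} and Jensen's inequality give $\sum_i\delta_i^2/L_i\le\eta^2\|\bL\|_1$. Assumptions~\ref{a1} and~\ref{a2} and the unbiasedness of $\operatorname{S}_1$ give
\[
\frac1T\E\sum_t\langle\nabla f(\x_t),\s_t\rangle\le\frac\Delta{\eta T}+\frac{\eta\|\bL\|_1}2 .
\]
Lemma~\ref{lem:holder} now yields the first claim. Substituting $\eta$ yields the second. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
The upper bound follows from Theorem~\ref{thm:up}, because its terms are unchanged by splitting. We prove the lower bound. All objectives below have Lipschitz gradients, and second derivatives along curves are understood almost everywhere.

\subsection{A Chain with a Small Gradient}
\begin{lemma}\label{lem:chain}
Let $\kappa\ge1$ and $n\ge\kappa^4$ be integers, and let $K=\kappa n$. There is $F:\R^K\to\R$ such that:
\begin{enumerate}
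\item[(a)] $F(0)\le0$, $F\ge-3K$, $\|\nabla F\|\le6\sqrt n$, and $\nabla F$ is $40$-Lipschitz;
\item[(b)] $\partial_kF\le0$ everywhere, and $\partial_kF(a)=0$ if $a_k\ge n+2$;
\item[(c)] if $a_l=0$ for all $l\ge k$, then $|\partial_kF(a)|\le1$ and $\partial_lF(a)=0$ for all $l>k$;
\item[(d)] if $a_K=0$, then $\|\nabla F(a)\|\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\psi'\le3/2$ and $|\psi''|\le6$. Put $\phi(t)=\psi((t+2)/4)$, so that $\phi'\ge1/4$ on $[-1,1]$. On $\R^n$ define
\[
H(y)=-\sum_{k=1}^n\psi(y_{k-1})\phi(y_k),\qquad y_0=1 .
\]
Then $-n\le H\le0$ and $-2\le\partial_kH\le0$. The Hessian is tridiagonal with absolute row sums at most $8$, so $\nabla H$ is $8$-Lipschitz.

Cut $a\in\R^K$ into consecutive stages $a^1,\dots,a^\kappa\in\R^n$, and let $z_s$ be the last entry of $a^s$. With $\chi(t)=\psi((t-1)/n)$, define
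\[
F_{\kappa+1}=0,\qquad F_s=(1-\chi(z_s))H(a^s)+\chi(z_s)(F_{s+1}-n).
\]
Let $\varrho(0)=0$ and $\varrho'(t)=\max\{0,\min\{t,1,n+2-t\}\}$, so that $0\le\varrho\le2n$. Write $a_-=\max\{-a,0\}$ entrywise. Let $\Gamma(a)=\|a_-\|^2/2$ if $\|a_-\|\le1$, and $\Gamma(a)=\|a_-\|-1/2$ otherwise. Its gradient $-a_-/\max\{1,\|a_-\|\}$ is $1$-Lipschitz. Set
\[
F(a)=F_1(a)-\sum_{s=1}^\kappa\varrho(z_s)+\Gamma(a).
\]

\emph{Parts (a) and (b).} By induction, $-(\kappa+1-s)n\le F_s\le0$. So $E_s=F_{s+1}-n-H(a^s)$ lies in $[-K,0]$. With $\chi$ evaluated at $z_s$,
\[
\nabla F_s=(1-\chi)\nabla H(a^s)+\chi\nabla F_{s+1}+\chi'E_s\nabla z_s .
\]
Hence all partial derivatives of $F_s$ are nonpositive, as are those of $-\varrho$ and $\Gamma$. The functions $\psi',\phi',\chi',\varrho'$ vanish on $[n+2,\infty)$, which proves (b).

The first two terms of $\nabla F_s$ form a convex combination, and the last has norm at most $3\kappa/2$. Thus $\|\nabla F_s\|\le2\sqrt n+3\kappa^2/2\le3.5\sqrt n$. Differentiating again, each stage adds to the bound on the second derivative at most
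\[
2\cdot\frac{3}{2n}\cdot5.5\sqrt n+\frac{6K}{n^2}\le\frac{23}\kappa .
\]
So $\nabla F_1$ is $31$-Lipschitz. Adding the other two terms of $F$ proves (a).

\emph{Part (c).} Let $s$ be the stage containing $k$. Then $z_s=0$, so $F_s=H(a^s)$ near $a$. The stages from $s$ onward enter $F_1$ only through $F_s$, with a factor in $[0,1]$. The claim follows from $\psi(0)=\psi'(0)=\varrho'(0)=0$, from $\phi'\le1$, and from the formula for $\nabla\Gamma$.

\emph{Part (d).} The three terms of $F$ have nonpositive partial derivatives, so their gradients cannot cancel. If $\|a_-\|\ge1$, then $\|\nabla\Gamma\|=1$. Otherwise all entries of $a$ exceed $-1$. Let $s$ be the first stage with $z_s<n+1$. If $z_s\ge1$, then $\varrho'(z_s)=1$. If $z_s<1$, then $H(a^s)$ enters $F_1$ with factor one. At the first index $k$ with $a^s_k<1$, we have $\partial_kH\le-\phi'(a^s_k)\le-1/4$.
\end{proof}

\subsection{Dividing the Curvature Unevenly}
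Let $\omega(v)=v/\sqrt{1+\|v\|^2/n}$ on $\R^K$. Direct differentiation gives $\|\omega\|\le\sqrt n$, $D\omega(0)=I$, $\|D\omega\|\le1$ and $\|D^2\omega[e,e]\|\le6\|e\|^2/\sqrt n$. Define
\[
G(a,b)=F(b)+\kappa\Big[F\Big(b+\omega\Big(\frac{a-b}\kappa\Big)\Big)-F(b)\Big].
\]
\begin{lemma}\label{lem:G}
We have $G(0,0)-\inf G\le9K$, $\|\nabla_aG\|\le6\sqrt n$ and $\|\nabla_bG\|\le12\kappa\sqrt n$. On the diagonal, $\nabla_aG(a,a)=\nabla F(a)$ and $\nabla_bG(a,a)=0$. The second derivative of $G$ in the direction $(\dot a,\dot b)$ is at most $C(\|\dot a\|^2/\kappa+\kappa\|\dot b\|^2)$ in absolute value. In particular, $\nabla G$ is $C\kappa$-Lipschitz.
\end{lemma}
\begin{proof}
Put $z=b+\omega((a-b)/\kappa)$. Then $\kappa|F(z)-F(b)|\le6\kappa n=6K$, which gives the first claim. The claims on gradients follow from
\[
\nabla_aG=D\omega^\top\nabla F(z),\qquad\nabla_bG=(1-\kappa)\nabla F(b)+(\kappa I-D\omega)^\top\nabla F(z).
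\]
Along the given direction, $\|\dot z\|\le2\|\dot b\|+\|\dot a\|/\kappa$ and $\|\ddot z\|\le6\|\dot a-\dot b\|^2/(\kappa^2\sqrt n)$. The second derivative is at most $40\kappa\|\dot b\|^2+\kappa(40\|\dot z\|^2+6\sqrt n\|\ddot z\|)$ in absolute value, which has the stated form.
\end{proof}

\subsection{One Block of Coordinates}
\begin{lemma}\label{lem:block}
Let $\Lambda_1,\dots,\Lambda_m>0$ have sum $M$, minimum $\lambda$ and maximum at most $\rho\lambda$. Put $\bar L=\sqrt{Mm\lambda}$. Suppose $\varsigma,\Delta,\epsilon>0$ satisfy
\begin{align}\label{eq:cond}
\epsilon\le c\,m\varsigma,\qquad\epsilon^2\le c\,\Delta\bar L\rho^{-5/2},\qquad m\ge C\rho^6(\Delta\bar L/\epsilon^2)^{18}(m\varsigma/\epsilon)^4 .
\end{align}
Then there is a random instance on $\R^m$ with two properties. It always satisfies Assumptions~\ref{a1}--\ref{a3} with $\x_1=\mathbf0$, with all noise levels equal to $\varsigma$, and with a permutation of the $\Lambda_i$ as smoothness constants. Moreover, every algorithm making at most $c\Delta\bar L(m\varsigma)^2\epsilon^{-4}$ calls in expectation has $\E\|\nabla f(\hat\x)\|_1>\epsilon$. Both expectations include the draw of the instance.
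\end{lemma}
\begin{proof}
Let $\kappa=\lceil\sqrt{M/(m\lambda)}\rceil\le2\sqrt\rho$. We first build a normalized instance with parameters $n\ge\kappa^4$ and $p\in(0,1]$, which are fixed in Step 5. Put $K=\kappa n$, $R=100K^2$ and $T=\lfloor K/(8p)\rfloor$.

\medskip\noindent\textbf{Step 1: the objective.} Draw a uniform permutation $\pi$ and put $w_i=\Lambda_{\pi(i)}/M$. Then $\sum_iw_i=1$ and $\kappa^{-2}\le mw_i\le\rho$. Independently, draw an $m\times K$ matrix of independent uniform signs, with rows $u_i$.

Let $h$ be the odd function with $h'(t)=1-\psi(|t|/R-1)$. It is the identity on $[-R,R]$, and $R\le|h|\le2R$ elsewhere. Let $q(0)=0$ and $q'(t)=\sign(t)(1-h'(t))$. Then $q\ge0$ and $|h''|,|q''|\le2/R$. Define
\[
a(\x)=\frac1m\sum_ih(x_i)u_i,\qquad b(\x)=\sum_iw_ih(x_i)u_i,\qquad\bar f(\x)=G(a(\x),b(\x))+\frac{6K}m\sum_iq(x_i).
\]
By Lemma~\ref{lem:G}, $\bar f(\mathbf0)-\inf\bar f\le9K$.

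Let $\mathcal E$ be the event that every unit vector $y\in\R^K$ satisfies
\[
\frac12\le\frac1m\sum_i\langle u_i,y\rangle^2\le2,\qquad\sum_iw_i\langle u_i,y\rangle^2\le2,\qquad\frac1m\sum_i\langle u_i,y\rangle^4\le4 .
\]
The expectations of these sums are $1$, $1$ and at most $3$. Each of the three underlying moment tensors has expected squared Frobenius distance at most $K^4\rho/m$ from its mean. Hence $\Pr(\mathcal E^c)\le CK^4\rho/m$. On $\mathcal E$, H\"older's inequality gives, for all $y$,
\begin{align}\label{eq:kh}
\frac1m\sum_i|\langle u_i,y\rangle|\ge\frac{(1/2)^{3/2}}{4^{1/2}}\|y\|\ge\frac{\|y\|}6 .
\end{align}

To check smoothness on $\mathcal E$, move $\x$ in a direction $\bv$. Put $Q=\sum_iw_iv_i^2$, so that $\frac1m\sum_iv_i^2\le\kappa^2Q$. Cauchy--Schwarz gives $\|\dot a\|^2\le2\kappa^2Q$ and $\|\dot b\|^2\le2Q$. Also $\|\ddot a\|\le2\sqrt K\kappa^2Q/R$ and $\|\ddot b\|\le2\sqrt KQ/R$. By Lemma~\ref{lem:G}, the second derivative of $\bar f$ is at most $C(\kappa+\kappa^2K/R)Q$ in absolute value. So on $\mathcal E$, $\bar f$ satisfies Assumption~\ref{a2} with constants $C_1\kappa w_i$, for a universal $C_1\ge1$.

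\medskip\noindent\textbf{Step 2: the oracle.} Put $\theta=m^{-1/4}$. Let $k(\x)$ be the last index $k$ with $|a_k(\x)|>\theta$, or $0$ if there is none. Let $\bar a(\x)$ be $a(\x)$ with all later entries set to zero, and put $y(\x)=\nabla F(\bar a(\x))$. For $y\in\R^K$, define
\[
D_i(\x,y)=\frac1m\big(h'(x_i)\langle u_i,y\rangle+6Kq'(x_i)\big).
\]
The vector $D(\x,y(\x))$ does not involve $\pi$. We record its error by
\[
e(\x)=\nabla\bar f(\x)-D(\x,y(\x)),\qquad\nu(\x)=\min\{1,m^2\|e(\x)\|_\infty^2\}.
\]
At $\x$, the oracle draws independent $\xi\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathrm{Bernoulli}(\nu(\x))$. It forms $\hat y$ by multiplying entry $k(\x)+1$ of $y(\x)$, if that entry exists, by $\xi/p$. With $0/0=0$, it returns
\[
D(\x,\hat y)+\zeta\,e(\x)/\nu(\x).
\]
This is unbiased. By Lemma~\ref{lem:chain}(c), the first term has variance at most $1/(m^2p)$ in each coordinate. The second has variance $e_i^2(1-\nu)/\nu\le1/m^2$. The total is at most $2/(m^2p)$.

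We also have $me_i=h'(x_i)\langle u_i,\nabla_aG(a,b)-y+mw_i\nabla_bG(a,b)\rangle$. Since $\nabla G(\bar a,\bar a)=(y,0)$ and $\|a-\bar a\|^2\le K\theta^2$, Lemma~\ref{lem:G} gives
\begin{align}\label{eq:nu}
\nu(\x)\le C\rho^2\kappa^2K\big(\|a(\x)-b(\x)\|^2+K\theta^2\big).
\end{align}

\medskip\noindent\textbf{Step 3: a reference run.} Consider an algorithm that queries $\x_1,\dots,\x_T$ and outputs $\x_{T+1}$. In this step we do not condition on $\mathcal E$. Let $n_t=\xi_1+\dots+\xi_t$. In the \emph{reference run}, query $t$ is answered by $D(\x_t,\hat y)$ alone, where $\hat y$ is computed after setting $a_k(\x_t)$ to zero for all $k>n_{t-1}$.

By Lemma~\ref{lem:chain}(c), this $\hat y$ is supported on the first $n_t$ entries. Fix the $\xi_t$ and the randomness of the algorithm. By induction, $\x_t$ is then a function of the first $n_{t-1}$ columns of the sign matrix. It is therefore independent of $\pi$ and of the other columns. This has two consequences for each $t\le T+1$.

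First, $\E a_k(\x_t)^2\le4R^2/m$ for $k>n_{t-1}$. So with probability at least $1-4KR^2/\sqrt m$,
\begin{align}\label{eq:late}
|a_k(\x_t)|\le\theta\quad\text{for all }k>n_{t-1}.
\end{align}

Second, for fixed numbers $|z_i|\le2R$ with mean $\bar z$, the sum $\sum_iw_iz_i$ has expectation $\bar z$ over $\pi$. Its variance is
\[
\frac1{m-1}\sum_i\Big(w_i-\frac1m\Big)^2\sum_i(z_i-\bar z)^2\le\frac{8\rho R^2}m .
\]
Thus $\E\|a(\x_t)-b(\x_t)\|^2\le8\rho KR^2/m$. By (\ref{eq:nu}), $\E\nu(\x_t)\le C\rho^3K^8/\sqrt m$.

Couple the true run with the reference run by using the same $\xi_t$ and setting $\zeta_t=\mathbf 1\{U_t<\nu(\x_t)\}$, with independent uniform $U_t$. Suppose the reference run satisfies (\ref{eq:late}) for all $t\le T+1$, and $U_t\ge\nu(\x_t)$ for all $t\le T$. Then the two runs coincide, by induction. Markov's inequality gives $\Pr(n_T\ge K)\le1/8$ and $\Pr(\nu(\x_{T+1})>10^{-6})\le10^6\,\E\nu(\x_{T+1})$. Hence, with probability at least
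\begin{align}\label{eq:prob}
\frac78-\frac{C(T+1)\rho^3K^8}{\sqrt m},
\end{align}
the event $\mathcal E$ holds and the true output $\x$ satisfies $\bar a_K(\x)=0$ and $\|e(\x)\|_1\le10^{-3}$.

\medskip\noindent\textbf{Step 4: the gradient at the output.} On that event, $y=y(\x)$ has $\|y\|\ge1/4$ by Lemma~\ref{lem:chain}(d). Write
\[
mD_i(\x,y)=\langle u_i,y\rangle+(1-h'(x_i))\big(6K\sign(x_i)-\langle u_i,y\rangle\big).
\]
The second term vanishes if $|x_i|\le R$. Otherwise its product with $x_i$ is nonnegative, because $|\langle u_i,y\rangle|\le6K$. Test against $t_i=\sign\langle u_i,y\rangle+h(x_i)/R$. These numbers satisfy $|t_i|\le3$, and $t_ix_i\ge0$ when $|x_i|>R$. Therefore
\[
3\|D(\x,y)\|_1\ge\frac1m\sum_it_i\langle u_i,y\rangle=\frac1m\sum_i|\langle u_i,y\rangle|+\frac{\langle a(\x),y\rangle}R .
\]
By Lemma~\ref{lem:chain}(b), $y_k\le0$, and $a_k(\x)<n+2$ whenever $y_k\ne0$. So $\langle a(\x),y\rangle\ge-(n+2)\sqrt K\|y\|\ge-0.03R\|y\|$. With (\ref{eq:kh}), this gives $\|D(\x,y)\|_1\ge1/90$. Hence $\|\nabla\bar f(\x)\|_1\ge1/100$.

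\medskip\noindent\textbf{Step 5: scaling.} Set
\[
\gamma=200\epsilon,\qquad L_0=\frac M{C_1\kappa},\qquad p=\frac{2\gamma^2}{(m\varsigma)^2},\qquad n=\Big\lfloor\frac{\Delta L_0}{9\kappa\gamma^2}\Big\rfloor,\qquad f(\x)=\frac{\gamma^2}{L_0}\bar f\Big(\frac{L_0\x}\gamma\Big).
\]
The oracle for $f$ is $\gamma$ times the normalized oracle at $L_0\x/\gamma$. Note that $\bar L/(2C_1)\le L_0\le\bar L$. The first two conditions in (\ref{eq:cond}) give $p\le1$ and $n\ge\kappa^4$. On $\mathcal E$, the gap of $f$ is at most $\Delta$, its smoothness constants are $\Lambda_{\pi(i)}$, and its coordinate variances are at most $\varsigma^2$. Since $K\le\Delta\bar L/\epsilon^2$ and $T+1\le K(m\varsigma/\epsilon)^2$, the last condition in (\ref{eq:cond}) makes (\ref{eq:prob}) at least $3/4$.

Now draw the instance conditionally on $\mathcal E$. Every algorithm with at most $T$ calls has $\|\nabla f(\hat\x)\|_1\ge2\epsilon$ with probability at least $3/4$. An algorithm with at most $K/(64p)$ expected calls exceeds $T$ calls with probability at most $1/8$. Comparing it with its truncation at $T$ calls gives $\E\|\nabla f(\hat\x)\|_1\ge\frac58\cdot2\epsilon>\epsilon$. Finally, $K/(64p)\ge c\Delta\bar L(m\varsigma)^2\epsilon^{-4}$.
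\end{proof}

\subsection{Assembling the Blocks}
Sort the profile so that $L_1\ge\dots\ge L_d$, and put $q_j=(L_j\sigma_j^4)^{1/5}$. By regularity, $\sigma_j$ is nonincreasing and $q_j/L_j$ is nondecreasing. Let $r$ be the first index with $\sum_{l\le r}L_l\ge\|\bL\|_1/2$. Then $\sum_{j\ge r}L_j\ge\sum_{j<r}L_j$, and so
\[
Q_r:=\sum_{j\ge r}q_j\ge\frac12\sum_jq_j .
\]
For $j\ge r$, put $\vartheta_j=q_j/Q_r$. Form block $j$ from $\lfloor N/2\rfloor$ copies of pair $j$, together with $\lfloor\vartheta_jN/2\rfloor$ further copies of each pair $l\le r$. No pair is used more than $N$ times. For large $N$, block $j$ has
\[
N/3\le m\le dN,\qquad\vartheta_j\|\bL\|_1/6\le M\le\|\bL\|_1,\qquad\lambda=L_j/N .
\]
We may take $\rho=L_1/L_d$, and all noise levels in the block are at least $\varsigma=\sigma_j/N$.

Apply Lemma~\ref{lem:block} to block $j$ with gap $\vartheta_j\Delta$ and accuracy $\vartheta_j\epsilon$. The quantities $\bar L$ and $m\varsigma$ are bounded above and below independently of $N$. So (\ref{eq:cond}) holds for $\epsilon\le\epsilon_0$ and $N\ge N_0\epsilon^{-40}$. The resulting threshold on the number of calls is at least
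\[
c\,\frac{\vartheta_j\Delta\,(\vartheta_j\|\bL\|_1)^{1/2}q_j^{5/2}}{(\vartheta_j\epsilon)^4}=c\,\frac{\Delta\|\bL\|_1^{1/2}Q_r^{5/2}}{\epsilon^4}\ge2^{-5/2}c\,\frac{\Delta\Phi}{\epsilon^4}.
\]
This does not depend on $j$.

Draw the blocks independently and let $f$ be the sum of their objectives. Unused coordinates have zero gradient and zero noise. The instance belongs to $\mathcal F_N$. An algorithm for $f$ gives an algorithm for block $j$ with the same number of calls, since it can draw and simulate the other blocks itself. If its expected number of calls is below the threshold, then
\[
\E\|\nabla f(\hat\x)\|_1>\sum_j\vartheta_j\epsilon=\epsilon
\]
on average over the instance, and hence on some instance in $\mathcal F_N$. \qed

\section{Proof of Theorems~\ref{thm:gup} and~\ref{thm:glow}}
\paragraph{Theorem~\ref{thm:gup}.} An epoch has expected length $\sum_{t\le T}1/t\le\ell$. Fix its starting point $\x$ and its group $I$, and imagine running it for all $T$ steps. Since $B$ is independent of this run, the expected decrease of $f$ during the epoch is at least
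\begin{align}\label{eq:epoch}
\eta\sum_{t\le T}\frac1t\,\E\langle\nabla f(\y_t),\s_t\rangle-\frac{\ell\eta^2\|\bL_I\|_1}2 .
\end{align}
Fix $i\in I$ and drop its index. Write $\mu_t=\nabla_if(\y_t)$ and $\delta=\sum_{t<T}\frac1t\E|\mu_{t+1}-\mu_t|$. Fix a power of two $w\le T/2$. For each $t$, put
\[
t_0=\max\{1,t-w+1\},\qquad V_t=\sum_{t_0\le r<t}|\mu_{r+1}-\mu_r| .
\]
Let $\mathcal B_t$ be the event that, for some power of two $k\le\min\{t,w\}$, the mean of the last $k$ errors $g_r-\mu_r$ exceeds $4\ell\bar\sigma/\sqrt k$ in absolute value. The history before query $t_0$ determines $\mu_{t_0}$. Given that history, Chebyshev's inequality and a union bound show that $\mathcal B_t$ has probability at most $1/(16\ell)$.

Suppose that $\mathcal B_t$ fails and $|\mu_t|>V_t$. Then $\mu_{t_0},\dots,\mu_t$ have the same sign, and every qualifying window of length at most $w$ has that sign. If also $t\ge w$ and $|\mu_t|>V_t+8\ell\bar\sigma/\sqrt w$, then the window of length $w$ qualifies, so $s_t\mu_t=|\mu_t|$. In all cases $s_t\mu_t\ge-|\mu_t|$. Using $|\mu_t-\mu_{t_0}|\le V_t$, we obtain
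\begin{align*}
\E s_t\mu_t&\ge-\frac{|\mu_1|}{16\ell}-2\E V_t&&(t<w),\\
\E s_t\mu_t&\ge\frac78\E|\mu_{t_0}|-3\E V_t-\frac{16\ell\bar\sigma}{\sqrt w}&&(t\ge w).
\end{align*}
For $w\le t<2w$, we have $\E|\mu_{t_0}|\ge|\mu_1|-w\delta$, and the weights $1/t$ over this range sum to a number in $[1/2,1]$. Also $\sum_t\frac1t\E V_t\le w\delta$. Therefore
\[
\sum_{t\le T}\frac1t\,\E s_t\mu_t\ge\frac38|\mu_1|-4w\delta-\frac{16\ell^2\bar\sigma}{\sqrt w}.
\]
Only the group $I$ moves, so Lemma~\ref{lem:lip} gives $\sum_{i\in I}(\delta_i/\ell)^2/L_i\le\eta^2\|\bL_I\|_1$. By Lemma~\ref{lem:holder}, (\ref{eq:epoch}) is at least
\[
\frac{3\eta}8\|\nabla_If(\x)\|_1-C\eta\ell^2\Big((\eta\Phi(\bL_I,\bs_I))^{1/3}+\eta\|\bL_I\|_1+\frac{\|\bs_I\|_1}{\sqrt T}\Big).
\]
Average over the $P$ groups and sum over the $T$ epochs. The total expected decrease is at most $\Delta$, which proves the theorem. \qed

\paragraph{Theorem~\ref{thm:glow}.} For the upper bound, apply Theorem~\ref{thm:gup} to the split profile, which has the same $\Pgrp$. Take $T=\lceil CP\Delta\Pgrp\epsilon^{-4}\log^6(1/\epsilon)\rceil$ and $\eta=c\epsilon^3/(\ell^6\Pgrp)$. For small $\epsilon$ we have $\ell=\cO(\log(1/\epsilon))$, and the bound is at most $\epsilon$.

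For the lower bound, write $\Phi_k=\Phi(\bL_{I_k},\bs_{I_k})$ and $\vartheta_k=(\Phi_k/\Pgrp)^{1/3}$, so that $\sum_k\vartheta_k=1$. Lower all noise levels in group $k$ to their minimum. This makes the group regular and reduces $\Phi_k$ by a factor of at most four. Apply Appendix~\ref{app:low} to the group, with gap $\vartheta_k\Delta$ and accuracy $\vartheta_k\epsilon$. It gives a random instance on the positions of that group, with threshold
\[
c\,\frac{\vartheta_k\Delta\Phi_k}{(\vartheta_k\epsilon)^4}=c\,\frac{\Delta\Pgrp}{\epsilon^4}.
\]
These instances permute coordinates only within groups, so the rounded noise levels reveal nothing about them. Draw them independently and add them. The simulation argument at the end of Appendix~\ref{app:low} then gives the lower bound. \qed

\end{document}
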